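# Density Estimation on Manifolds with U-Statistics of a Given Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation at one point, under quadratic risk, of a $\beta$-Hölder density carried by an unknown $\alpha$-Hölder submanifold of dimension $d$. We use the model of Berenfeld and Hoffmann with $2\le\alpha<\beta$ and density bounds $0<f_{\min}<f_{\max}$. We ask what U-statistics of order $k$ can achieve, kernel estimators being the case $k=1$. If the chart radius and the reach bound are small enough and the Hölder bounds are large enough, their maximal risk is at least a constant times

$$\kappa^k\,n^{-\frac{\alpha}{2\alpha+d}}+n^{-\frac{\beta}{2\beta+d}},\qquad \kappa=\frac{\sqrt{f_{\max}}-\sqrt{f_{\min}}}{\sqrt{f_{\max}}+\sqrt{f_{\min}}}.$$

We attain this bound, up to a power of $k$ in the first term, whenever $d(\beta-\alpha)<2\beta(\alpha-1)$. This condition always holds for curves and surfaces. The least order of a rate-optimal estimator is then $c\log n+O(\log\log n)$, with an explicit constant $c$. If $f_{\min}=0$, the rate $n^{-\beta/(2\beta+d)}$ requires an order that grows like a power of $n$ at least.

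## Introduction

Let $X_1,\dots,X_n$ be independent points of $\mathbb R^D$, drawn from a density $f$ on an unknown submanifold $M$ of dimension $d$. The target is $f(x_0)$, for a given point $x_0\in M$. The support has regularity $\alpha$ and the density has regularity $\beta$. We write

$$\psi_n(s)=n^{-s/(2s+d)}.$$

### Earlier work

When $M$ is known, a kernel of high order in normal coordinates, corrected by the volume density as in [Pelletier, 2005], gives a linear estimator with risk of order $\psi_n(\beta)$. Unknown supports were considered in [Ozakin and Gray, 2009] for twice differentiable densities. In [Divol, 2022], the volume measure is estimated and used for density estimation in Wasserstein distance, for $\beta\le\alpha-1$.

Our starting point is the work of Berenfeld and Hoffmann [Berenfeld, 2020; Berenfeld and Hoffmann, 2021]. They show that an ordinary kernel estimator achieves $\psi_n(\beta\wedge(\alpha-1))$. For $d=1$ they reach $\psi_n(\beta)$ for every $\alpha$, by replacing Euclidean distances with shortest paths in a neighbourhood graph.

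The first estimator treats the observations one at a time. In the second, each term depends on a long chain of observations. Is this much interaction needed? One might expect a correction built on pairs, or on $k$-tuples for some fixed $k$, to remove the bias due to the geometry.

### Contribution

We show that no such correction exists, and we quantify the gain from each additional order. Assume that $2\le\alpha<\beta$, that $f_{\min}>0$, and that the model is large enough in the sense of Theorem 2.

- In every dimension, the best rate at any fixed order is $\psi_n(\alpha)$. Estimators of order $o(\log n)$ miss the minimax rate by a power of $n$.
- If $d(\beta-\alpha)<2\beta(\alpha-1)$, order $k$ improves on $\psi_n(\alpha)$ by the factor $\kappa^k$, up to a power of $k$, until $\psi_n(\beta)$ is reached.

Thus the ratio $f_{\max}/f_{\min}$, which usually affects constants only, determines the exponent of the risk at logarithmic order.

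Several ingredients come from other problems. What we call the order is the coordinate degree of [Hopkins, 2018; Kunisky, 2024]; see [Schramm and Wein, 2022] for low-degree lower bounds in estimation. Bounding linear estimators through mixtures of hypotheses follows [Donoho and Liu, 1991; Cai and Low, 2004]. Unbiased estimation of polynomial approximations appears in [Lepski et al., 1999], and with Chebyshev polynomials in [Wu and Yang, 2019]. High-order U-statistics are used to compensate for an unknown design density in [Robins et al., 2017]. We know of no earlier lower bound specific to linear or fixed-order estimators that captures the effect of a rough unknown manifold.

Section 1 gives the model and Section 2 the results. The proofs are in Appendices A and B.

## 1. A statistical model, and the order of an estimator

### Hölder spaces and model

We use the conventions of [Berenfeld, 2020]. In [Berenfeld and Hoffmann, 2021], the regularity index of the support is shifted by one and the charts extend to the injectivity radius.

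Submanifolds are compact, connected, without boundary and of class $C^\infty$. Only the bounds listed below are uniform over the model. Fix a chart radius $\rho>0$. For a map $g$ on $M$, $s>0$ and $m=\lceil s\rceil-1$, put

$$|g|_s=\sup_{x\in M}\ \sup_{v\ne v'\in B(0,\rho)}\frac{\|\mathrm d^m(g\circ\exp_x)(v)-\mathrm d^m(g\circ\exp_x)(v')\|}{|v-v'|^{s-m}} .$$

Let $|M|_s$ be this quantity for the inclusion $M\to\mathbb R^D$, and let $\mu_M$ be the volume measure.

We take $x_0=0$ and $1\le d<D$, and we write $a=f_{\min}$, $b=f_{\max}$, with $0\le a<b$. The model $\Sigma^d_{\alpha,\beta}$ consists of the probability measures $P=f_P\,\mu_M$ such that:

- the support $M$ is a $d$-dimensional submanifold through $0$, with reach at least $\tau$ and $|M|_\alpha\le A$;
- $a\le f_P\le b$ and $|f_P|_\beta\le B$.

Throughout, $2\le\alpha<\beta$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $D$ and on the parameters of the model, but not on $n$, $k$ or $P$.

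### Estimators of order $k$

An estimator has *order at most $k$* if it can be written as

$$\widehat f=\sum_{I\subset\{1,\dots,n\},\ |I|\le k}\Phi_I\big((X_i)_{i\in I}\big)$$

with bounded Borel functions $\Phi_I$. These functions, and their bounds, may depend arbitrarily on $n$ and on the model. The class contains U-statistics and V-statistics of order $k$, and averages of bounded estimators computed on subsamples of size $k$. Define

$$\mathcal R_{n,k}=\inf_{\widehat f\text{ of order}\le k}\ \sup_{P\in\Sigma^d_{\alpha,\beta}}\mathbb E_{P^{\otimes n}}\big[|\widehat f-f_P(0)|^2\big]^{1/2}.$$

Any estimator can be clipped to $[a,b]$, so $\mathcal R_{n,n}$ is the unrestricted minimax risk. We set

$$\kappa=\kappa(a,b)=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.$$

## 2. Main results

### Upper bound

We use the condition

$$d(\beta-\alpha)<2\beta(\alpha-1).\tag{C}$$

It holds for all $\beta$ if $d\le2\alpha-2$, and hence always if $d\le 2$. In any dimension, it holds when $\beta$ is close enough to $\alpha$.

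**Theorem 1.** *Assume $a>0$ and (C). There is a constant $L$ such that, for $n$ large enough and all $1\le k\le n$,*

$$\mathcal R_{n,k}\lesssim k^L\kappa^k\,\psi_n(\alpha)+\psi_n(\beta).$$

*If (C) fails, the same bound holds with $\psi_n(\beta')$ in place of $\psi_n(\beta)$, for any $\beta'\in(\alpha,\beta)$ that satisfies (C).*

The proof first approximates $f_P(0)$, with error $\psi_n(\beta)$, by a rational function of $P$ of bounded degree. Its denominator is a power of a single kernel average. A Chebyshev polynomial then removes this division.

### Lower bound

**Theorem 2.** *Assume that $\rho$ and $\tau$ are small enough and that $A$ and $B$ are large enough, in terms of $d,\alpha,\beta,a,b$. For $n$ large enough and all $1\le k\le n$:*

1. *if $a>0$, then $\ \mathcal R_{n,k}\gtrsim\kappa^k\,\psi_n(\alpha)+\psi_n(\beta)$;*
2. *if $a=0$, then $\ \mathcal R_{n,k}\gtrsim k^{-\frac{2(\alpha+d)}{2\alpha+d}}\,\psi_n(\alpha)+\psi_n(\beta)$.*

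Condition (C) is not needed here. The first term is obtained with hypersurfaces of $\mathbb R^{d+1}$ and densities that are constant near the target.

The example starts from two spheres. One has radius $R-\delta$ and its centre at distance $R+\delta$ from the origin. For the other, these two numbers are exchanged. A uniform point has the same distribution of distance to the origin on both, although the two uniform densities differ by an amount of order $\delta$. A bump of width $\delta^{1/\alpha}$ makes each sphere pass through the origin.

After a random rotation, a linear statistic sees only these distances. To treat order $k$, we vary the level $\lambda$ of the density near the origin and extrapolate from $[a,b]$ to $\lambda=0$. To first order at $\lambda=0$, at most one argument of the kernel falls near the origin, so the estimator acts as a linear one.

### The order of a rate-optimal estimator

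The next statement follows by comparing the two terms in each theorem.

**Corollary 3.** *Assume $a>0$ and the hypotheses of Theorem 2.*

1. *For each fixed $k$, $\mathcal R_{n,k}\asymp\psi_n(\alpha)$. If $k=o(\log n)$, then $\mathcal R_{n,k}=\psi_n(\alpha)n^{o(1)}$, which exceeds $\mathcal R_{n,n}$ by a power of $n$.*
2. *Assume also (C). If $k/\log n\to t\in[0,\infty)$, then*

$$-\frac{\log\mathcal R_{n,k}}{\log n}\longrightarrow\Big(\frac{\alpha}{2\alpha+d}+t\log\frac1\kappa\Big)\wedge\frac{\beta}{2\beta+d}.$$

*Moreover $\mathcal R_{n,n}\asymp\psi_n(\beta)$. For every large enough constant $C$, the least $k$ with $\mathcal R_{n,k}\le C\psi_n(\beta)$ is*

$$\frac{d(\beta-\alpha)}{(2\alpha+d)(2\beta+d)}\cdot\frac{\log n}{\log(1/\kappa)}+O(\log\log n).$$

When $b/a$ is large, $1/\log(1/\kappa)\sim\frac12\sqrt{b/a}$. When $a=0$, Theorem 2 shows that the rate $\psi_n(\beta)$ requires

$$k\gtrsim n^{\frac{d(\beta-\alpha)}{2(\alpha+d)(2\beta+d)}}.$$

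## 3. Conclusion

In the setting of Corollary 3, the index $\alpha-1$ in the kernel bound of Berenfeld and Hoffmann can be raised to $\alpha$, and no further at any fixed order. Their shortest-path estimator for curves can be matched by a U-statistic, but only by one of at least logarithmic order. These results concern the form of an estimator and do not bound its running time.

We have not determined the exact power of $k$ in Theorem 1, the level at which the decay $\kappa^k$ stops when (C) fails, or whether the bound for $a=0$ is sharp. Our estimator uses the parameters of the model.

## Appendix A. Proof of Theorem 1

Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. For $0<a<b$,

$$\mathsf T_j\Big(\frac{a+b}{b-a}\Big)=\frac{\kappa^{-j}+\kappa^j}{2}.\tag{1}$$

By interpolation, $\exp_x-x$ and $f_P\circ\exp_x$ are bounded in $C^\alpha$ and $C^\beta$ respectively, uniformly over the model. Here $C^s$ means $C^{s-1,1}$ for integer $s$. In particular, lowering $\beta$ only enlarges the model, after a change of $B$. The last assertion of Theorem 1 therefore follows from the first. We assume (C) from now on, and write $f=f_P$.

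### A.1 Graph charts and a linear estimator

Two points of $M$ at Euclidean distance $t\le\tau/2$ are at intrinsic distance at most $2t$ [Niyogi et al., 2008, Proposition 6.3]. With the inverse function theorem, this gives a constant $c_0>0$ with the following property.

Let $T$ be a $d$-plane at angle at most $c_0$ from $T_0M$, and write $x=(y,z)\in T\oplus T^\perp$. There is a map $\phi:B_T(0,c_0)\to T^\perp$ whose graph lies in $M$ and contains $M\cap B(0,c_0)$. Both $\phi$ and $y\mapsto f(y,\phi(y))$ are bounded in $C^\alpha$. The same holds around every point of $M$, so $P(B(x,t))\asymp t^d$ for $x\in M$ and $t\le c_0$.

Fix $K\in C_c^\infty(-1,1)$ with $\int_{\mathbb R^d}K(|u|^2)\,\mathrm du=1$, and put

$$F_t(\mu)=t^{-d}\int K(|x|^2/t^2)\,\mathrm d\mu(x).$$

**Lemma 4.** *There is a bounded function $w_0$, not depending on $P$, such that*

$$\Big|\int w_0\,\mathrm dP-f(0)\Big|+n^{-1/2}\|w_0\|_{L^2(P)}\lesssim\psi_n(\alpha).$$

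*Proof.* Take $T=T_0M$ and view $f$ as a function of $y$. For small $t$,

$$F_t(P)=\int K\big(|u|^2+t^{-2}|\phi(tu)|^2\big)\,f(tu)\,\sqrt{\det\big(I+\mathrm d\phi^\top\mathrm d\phi\big)(tu)}\ \mathrm du .$$

Let $\phi_0$ be the Taylor polynomial of $\phi$ at $0$ of degree $\lceil\alpha\rceil-1$. Since $\phi(0)=0$, $\mathrm d\phi(0)=0$ and $\alpha\ge2$,

$$|\phi|^2-|\phi_0|^2=O(|y|^{\alpha+2}),\qquad \mathrm d\phi^\top\mathrm d\phi-\mathrm d\phi_0^\top\mathrm d\phi_0=O(|y|^\alpha).$$

Replacing $\phi$ and $f$ by their Taylor polynomials thus changes the integral by $O(t^\alpha)$. The new integral is a smooth function of $t$ with bounded derivatives, equal to $f(0)$ at $t=0$.

We now use Richardson extrapolation, as Berenfeld and Hoffmann do. Choose $c_1,\dots,c_{\lceil\alpha\rceil}$ with $\sum_ic_i\,i^j=\mathbf 1_{j=0}$ for $0\le j<\lceil\alpha\rceil$. Then $\sum_ic_iF_{it}(P)=f(0)+O(t^\alpha)$. Let $w_0$ be the kernel of $\sum_ic_iF_{it}$. It satisfies $\|w_0\|_{L^2(P)}^2\lesssim t^{-d}$, and we take $t=n^{-1/(2\alpha+d)}$. ∎

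### A.2 Polynomial functionals

A *polynomial functional* of degree at most $k$ is a map on finite complex measures of the form

$$\Theta(\mu)=\sum_{j\le k}\int\Phi_j\,\mathrm d\mu^{\otimes j},$$

with real, bounded, symmetric Borel kernels. Let $U_n\Theta$ be the sum of the U-statistics with kernels $\Phi_j$. It has order at most $k$ and depends linearly on $\Theta$.

Define two scales by

$$h=n^{-1/(2\beta+d)},\qquad r^{\alpha-1}=h^{\beta-1}/\log n .$$

Condition (C) is equivalent to $d(\beta-1)<(\alpha-1)(2\beta+d)$, so $nr^d$ grows at least like a power of $n$. We can therefore take $\eta=n^{-\epsilon_0}$, with $\epsilon_0>0$ small, such that for large $n$

$$r\le h\le\eta,\qquad n\eta^2r^d\ge1/\eta.\tag{2}$$

Partition $M$ into the Voronoi cells $V$ of a maximal $r$-separated subset. They have diameter at most $2r$, and $p_*:=\min_VP(V)\gtrsim r^d$. Let

$$\mathcal U=\big\{P+\nu:\ \nu\text{ a complex measure on }M,\ |\nu|(V)\le\eta P(V)\text{ for all }V\big\}.$$

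This set is used only in the analysis. For $P+\nu\in\mathcal U$, $x\in M$ and $r\le t\lesssim h$,

$$|\nu|(B(x,t))\lesssim\eta\,t^d.\tag{3}$$

**Lemma 5.** *Let $\Theta$ have degree $O(\log n)$ and satisfy $|\Theta|\le\varepsilon$ on $\mathcal U$. Let $\ell(\mu)=c+\int w\,\mathrm d\mu$. Then, for $n$ large,*

$$\mathbb E\big[U_n(\Theta\ell)^2\big]^{1/2}\lesssim\varepsilon\big(|\ell(P)|+n^{-1/2}\|w\|_{L^2(P)}\big).$$

*Proof.* Expand $\Theta(P+\nu)=\sum_j\int\Theta_j\,\mathrm d\nu^{\otimes j}$, where $\Theta_j=\sum_{i\ge j}\binom ij\int\Phi_i\,\mathrm dP^{\otimes(i-j)}$. By Hoeffding's decomposition [van der Vaart, 1998, Chapter 12], $U_n\Theta$ is the orthogonal sum of the U-statistics whose kernels are the $\Theta_j$ centred in each variable. Centring is an orthogonal projection, so

$$\mathbb E\big[(U_n\Theta)^2\big]\le\sum_j\binom nj^{-1}\|\Theta_j\|^2_{L^2(P^{\otimes j})}.\tag{4}$$

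Cauchy's estimate gives $|\int\Theta_j\,\mathrm d\nu^{\otimes j}|\le\varepsilon$ when $P+\nu\in\mathcal U$. By polarization, whenever all $P+\nu_i$ belong to $\mathcal U$,

$$\Big|\int\Theta_j\,\mathrm d\nu_1\cdots\mathrm d\nu_j\Big|\le\frac{j^j}{j!}\,\varepsilon\le e^j\varepsilon .$$

Take $\nu_i=\eta\sum_V\sigma_{i,V}P(V)\,\delta_{Y_{i,V}}$, with independent uniform signs $\sigma_{i,V}$ and independent points $Y_{i,V}\sim P(\cdot\mid V)$. The mean square of the left side is at least $(\eta^2p_*)^j\|\Theta_j\|^2$. Hence

$$\|\Theta_j\|^2\le\varepsilon^2\Big(\frac{e^2}{\eta^2p_*}\Big)^j.$$

The $j$-th kernel in the expansion of $\Theta\ell$ is $\ell(P)\Theta_j$ plus the symmetrization of $w\otimes\Theta_{j-1}$. Apply (4) to $\Theta\ell$ and use $\binom nj\ge(n/j)^j$. By (2), $e^2j/(n\eta^2p_*)\le1/2$ for all the indices involved. The sum is therefore at most

$$2\varepsilon^2\Big(\ell(P)^2\sum_{j\ge0}2^{-j}+\frac{\|w\|^2_{L^2(P)}}n\sum_{j\ge1}j\,2^{1-j}\Big).\qquad∎$$

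### A.3 A kernel that is polynomial in the metric

The next lemma replaces the kernel in normal coordinates by one that can be estimated polynomially. Its proof starts from an integral representation of the kind used for Korn's inequality [Reshetnyak, 1970].

Put $N=\lceil\beta\rceil$ and $\Omega=B(0,N+4)\subset\mathbb R^d$.

**Lemma 6.** *For $h$ small, one can associate with each $C^1$ field $g$ of complex symmetric matrices on $\Omega$ a function $W_g$ supported in $\overline B(0,N)$. It is a sum of integrals of products of boundedly many values of $g$ and $\nabla g$, with real coefficients. If $\|g-I\|_{C^1}\le h$ and $\|g'-I\|_{C^1}\le h$, the following hold.*

1. *$\|W_g\|_\infty\lesssim1$ and $\|W_g-W_{g'}\|_\infty\lesssim\log(1/h)\,\|g-g'\|_\infty$.*
2. *Suppose that $g$ is a smooth Riemannian metric and that $|f|\lesssim1$. Suppose that for $|u|\le N+2$ the function $f\circ\exp_u$ has $\beta$-Hölder coefficient $O(h^\beta)$ on the unit ball. Then*

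$$\int W_g\,f\,\sqrt{\det g}\ \mathrm du=f(0)+O(h^\beta).$$

*Proof.* Let $m=N-1$.

*Step 1: a Euclidean identity.* Let $S=(S_0,\dots,S_m)$, where $S_j(u,v)$ is smooth in $u$ and is a homogeneous polynomial of degree $j$ in $v$. Put

$$E_j=v\cdot\partial_uS_j-S_{j+1},\qquad S_{m+1}=0.$$

For a unit vector $\omega$, integration along a ray gives

$$S_0(u+t\omega)=\sum_{j\le m}\frac{t^j}{j!}S_j(u,\omega)+\sum_{i\le m}\int_0^t\frac{(t-t')^i}{i!}E_i(u+t'\omega,\omega)\,\mathrm dt'.$$

Integrate in $t$ against functions of $C_c^\infty(0,1)$ dual to the monomials $t^j/j!$. This isolates each $S_j(u,\omega)$. The coefficients of $S_j(u,\cdot)$ are then recovered by integrating in $\omega$ against fixed polynomials. In polar coordinates, the result reads

$$S=\mathcal AS_0+\mathcal BE.\tag{5}$$

Here $\mathcal A$ and $\mathcal B$ are fixed convolution operators acting on the coefficients, with kernels compactly supported in the unit ball. The kernel of $\mathcal A$ is smooth. That of $\mathcal B$ is smooth away from $0$, of size $O(|u|^{1-d})$, with gradient $O(|u|^{-d})$. By mollification, (5) holds in the sense of distributions for continuous $S$.

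Split the kernel of $\mathcal B$ smoothly into dyadic pieces supported where $|u|\asymp t$. Each piece has $L^1$ norm $O(t)$, and its gradient has $L^1$ norm $O(1)$. Let $\mathcal B_h$ retain the pieces with $t\ge h^\beta$. As operators on $L^\infty$,

$$\|\mathcal B_h\|\lesssim1,\qquad\|\mathcal B-\mathcal B_h\|\lesssim h^\beta,\qquad\|\nabla\mathcal B_h\|\lesssim\log(1/h).\tag{6}$$

*Step 2: definition of $W_g$.* Let $\Gamma_g$ be given by the formula for the Christoffel symbols, with $g^{-1}$ replaced by its Taylor polynomial of degree $N$ at $I$. It acts on families $S$ by

$$(\Gamma_gS)_j=\Gamma_g(v,v)\cdot\partial_vS_j .$$

On coefficients, this is multiplication by a matrix of size $O(h)$. Let $\mathsf D(g)$ be the Taylor polynomial of degree $N$ of $(\det g)^{-1/2}$ at $I$. Set

$$W_g(u)=\mathsf D(g(u))\sum_{i<N}\big[(\mathcal B_h\Gamma_g)^i\mathcal A\delta_u\big]_0(0),$$

where $[\,\cdot\,]_0$ is the component of index $0$. This function is bounded, and it has the stated support and form.

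*Step 3: proof of (1).* The families $\mathcal A\delta_u$ are bounded in $C^1$. Since $h\log(1/h)\lesssim1$, (6) shows that their images under $(\mathcal B_h\Gamma_{g'})^i$, $i<N$, are also bounded in $C^1$.

By the product rule, each entry of $\Gamma_g-\Gamma_{g'}$ has the form $\operatorname{div}Z_1+Z_0$, with $\|Z_0\|_\infty+\|Z_1\|_\infty\lesssim\|g-g'\|_\infty$. Integration by parts and (6) give

$$\|\mathcal B_h(\Gamma_g-\Gamma_{g'})S\|_\infty\lesssim\log(1/h)\,\|g-g'\|_\infty\|S\|_{C^1}.$$

Telescoping the powers in $W_g-W_{g'}$ proves assertion 1.

*Step 4: proof of (2).* Take $S_j(u,v)=\partial_t^j|_{t=0}\,f(\exp_utv)$. The coefficients of $S$ are continuous, and they are bounded by interpolation. Let $\Gamma$ denote the true Christoffel symbols, and let

$$X=v\cdot\partial_u-\Gamma(v,v)\cdot\partial_v$$

be the generator of the geodesic flow $\gamma_t$. For $j<m$ we have $XS_j=S_{j+1}$. Hence

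$$E=\Gamma S+(0,\dots,0,XS_m),$$

where $XS_m$ is a homogeneous polynomial in $v$ whose coefficients are distributions in $u$.

For $0<t\le1$, let $\overline S=t^{-1}\int_0^tS_m\circ\gamma_{t'}\,\mathrm dt'$. Then $X\overline S=(S_m\circ\gamma_t-S_m)/t$. For $|v|<1$, the Hölder assumption gives

$$|S_m-\overline S|\lesssim h^\beta t^{\beta-m},\qquad|X\overline S|\lesssim h^\beta t^{\beta-m-1}.$$

A coefficient $c$ of $XS_m$ is obtained by integrating in $v$ against a fixed smooth function supported in the unit ball. Write $XS_m=X\overline S+X(S_m-\overline S)$ and integrate the second term by parts. For a test function $\xi$ on $B(0,N+2)$, we obtain

$$|\langle c,\xi\rangle|\lesssim h^\beta t^{\beta-m}\big(t^{-1}\|\xi\|_{L^1}+\|\nabla\xi\|_{L^1}\big).$$

Apply this to the dyadic piece of scale $t$. Since $\beta>m$, the resulting bounds are summable, and $\mathcal B(0,\dots,0,XS_m)=O(h^\beta)$ uniformly on $B(0,N)$.

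We also have $\Gamma-\Gamma_g=O(h^\beta)$. Thus (5) and (6) give

$$S=\mathcal Af+\mathcal B_h\Gamma_gS+O(h^\beta)$$

on $B(0,N)$, at every point by continuity. Iterate $N$ times and evaluate the component of index $0$ at the origin. The last term is $O(h^N)$, and $\mathsf D(g)\sqrt{\det g}=1+O(h^N)$. This proves assertion 2. ∎

### A.4 A rational approximation of the density

Write $F=F_h$. By (3) and the graph representation,

$$F(\mu)=f(0)+O(\eta)\qquad(\mu\in\mathcal U).\tag{7}$$

Since $a>0$, the measure $\bar\mu=\mu/F(\mu)$ is well defined on $\mathcal U$.

**Proposition 7.** *There are a constant integer $L$ and polynomial functionals $\pi_T,G_T$, indexed by a finite set of planes and not depending on $P$, such that $\deg\pi_T+\deg G_T\le L$ and the following holds. For each $P$ there are a set $\mathcal T_P$ of $O(1)$ planes and bounded functions $w_T$, $T\in\mathcal T_P$, such that for all $\mu\in\mathcal U$:*

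*(a) $\pi_T(\bar\mu)=0$ for $T\notin\mathcal T_P$, $\ |\pi_T(\bar\mu)|\lesssim1$, and $\sum_T\pi_T(\bar\mu)=1+O(h^\beta)$;*

*(b) $F(\mu)\,G_T(\bar\mu)=\int w_T\,\mathrm d\mu+O(h^\beta)$ for $T\in\mathcal T_P$;*

*(c) $|\int w_T\,\mathrm dP-f(0)|+n^{-1/2}\|w_T\|_{L^2(P)}\lesssim h^\beta$ for $T\in\mathcal T_P$.*

*Proof.* Below, $N'$ is a sufficiently large fixed integer.

*Choice of a plane.* Let $\mathcal T$ be a maximal $h$-separated set of $d$-planes. Fix a smooth function $\chi\ge0$ on symmetric matrices, supported within operator distance $1/2$ of $I$, such that

$$\int_{(\mathbb R^d)^d}\chi\big((\langle u_i,u_j\rangle)_{i,j}\big)\,\mathrm du=1.$$

For linearly independent $x_1,\dots,x_d$, let $T(x)$ be the element of $\mathcal T$ nearest to their span, with ties broken in a fixed order. Put

$$Z_T(\mu)=h^{-d^2}\int\chi\big((\langle x_i,x_j\rangle/h^2)_{i,j}\big)\,\mathbf 1_{T(x)=T}\ \mathrm d\mu^{\otimes d},$$

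$$Z=\sum_TZ_T,\qquad\pi_T=Z_T\sum_{i<N'}(1-Z)^i .$$

Points of $M$ that contribute to this integral have norm $O(h)$ and lie within $O(h^2)$ of $T_0M$. Their Gram matrix is comparable to $h^2I$, so their span makes an angle $O(h)$ with $T_0M$. Only $O(1)$ elements of $\mathcal T$ are that close to $T_0M$, and we take them as $\mathcal T_P$.

The graph chart over $T_0M$ gives $Z(P)=f(0)^d+O(h)$. By (3) and (7), $Z(\bar\mu)=1+O(\eta)$ and $|Z_T(\bar\mu)|\lesssim1$. Since $\sum_T\pi_T=1-(1-Z)^{N'}$, assertion (a) follows.

*Estimation of the metric.* We fit local polynomials to the graph, as in [Aamari and Levrard, 2019]. The definitions below apply to every $T$. For the estimates we take $T\in\mathcal T_P$ and $y\in h\Omega$, so that $|\mathrm d\phi(y)|\lesssim h$.

Let $\mathbf m$ be the vector of monomials of degree less than $\alpha$ in $d$ variables. Let $\zeta\ge0$ be a nonzero smooth function supported in the unit ball. With integrals over $x=(y',z)\in B(0,c_0)$, define

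$$H(y)=r^{-d}\int(\zeta\,\mathbf m\mathbf m^\top)\Big(\frac{y'-y}r\Big)\,\mathrm d\bar\mu,\qquad \mathbf v(y)=r^{-d}\int(\zeta\,\mathbf m)\Big(\frac{y'-y}r\Big)\,z^\top\mathrm d\bar\mu .$$

By (3) and (7), $H=H_0+O(\eta)$, where $H_0=\int\zeta\,\mathbf m\mathbf m^\top$ is positive definite. Also $\nabla H=O(1/r)$.

Let $\mathbf s(y):T\to T^\perp\otimes\mathbb C$ be the linear map formed by the coefficients of degree one of $r^{-1}H(y)^{-1}\mathbf v(y)$. If $z$ is replaced by a polynomial in $y'$ of degree less than $\alpha$, this procedure returns its differential at $y$ exactly.

Fix $y_0$ and subtract from $z=\phi(y')$ its Taylor polynomial at $y_0$. The remainder contributes $O(r^\alpha)$ to $\mathbf v(y_0)$ and $O(r^{\alpha-1})$ to $\nabla\mathbf v(y_0)$. Consequently

$$|\mathbf s-\mathrm d\phi|\lesssim r^{\alpha-1},\qquad|\nabla\mathbf s|\lesssim1+r^{\alpha-2}\lesssim1.\tag{8}$$

Now replace $H^{-1}$ by $\sum_{i<N'}(I-H_0^{-1}H)^iH_0^{-1}$. This changes $\mathbf s$ by $O(\eta^{N'-1}r^{-2})$ in $C^1$, so (8) still holds. The entries of $\mathbf s$ and $\nabla\mathbf s$ are now polynomial functionals of $\bar\mu$ of bounded degree.

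On $\Omega$, put

$$g(u)=I+(\mathrm d\phi^\top\mathrm d\phi)(hu),\qquad\widehat g(u)=I+(\mathbf s^\top\mathbf s)(hu),$$

without complex conjugation. Both fields are $I+O(h^2)$ in $C^1$, and

$$\|\widehat g-g\|_\infty\lesssim hr^{\alpha-1}=h^\beta/\log n .$$

*The functional.* Define

$$G_T(\bar\mu)=h^{-d}\int_{B(0,c_0)}W_{\widehat g}(y/h)\,\mathrm d\bar\mu(y,z),\qquad w_T(x)=h^{-d}\,W_g(y/h)\,\mathbf 1_{|x|<c_0}.$$

Then $G_T$ is a polynomial functional of bounded degree. Assertion (b) follows from Lemma 6(1) and (3).

Finally, $g$ is the metric of the dilated manifold $M/h$ in its graph chart. In the exponential charts of $M/h$, the function $f$ has $\beta$-Hölder coefficient $O(h^\beta)$. Lemma 6(2) gives $\int w_T\,\mathrm dP=f(0)+O(h^\beta)$. Moreover $\|w_T\|^2_{L^2(P)}\lesssim h^{-d}=nh^{2\beta}$. This proves (c). ∎

### A.5 Removing the division

For $k\le L$, the linear estimator $n^{-1}\sum_iw_0(X_i)$ proves the theorem. Since $\mathcal R_{n,k}$ is nonincreasing in $k$, it remains to treat $L<k\le C\log n$ for a large constant $C$. At the upper end of this range, the first term of the bound is already negligible.

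Let

$$q(t)=\mathsf T_{k-L}\Big(\frac{a+b-2t}{b-a}\Big)\Big/\mathsf T_{k-L}\Big(\frac{a+b}{b-a}\Big)=\prod_{i=1}^{k-L}(1-t/t_i),\qquad t_i\in[a,b].$$

Let $p$ be the product of $q$ with the Taylor polynomial of degree $L-1$ of $1/q$ at $0$. That Taylor polynomial has coefficients $O(k^{L-1})$. Furthermore, $\deg p\le k-1$, and $t^L$ divides $1-p(t)$.

At complex points within distance $O(\eta)$ of $[-1,1]$, we have $|\mathsf T_j|\le(1+O(\sqrt\eta))^j$. Together with (1) and (7), this gives

$$|p(F(\mu))|\lesssim k^L\kappa^k\lesssim1\qquad(\mu\in\mathcal U).\tag{9}$$

Define

$$\Theta(\mu)=p(F)\int w_0\,\mathrm d\mu+\big(1-p(F)\big)\,F\sum_T(\pi_TG_T)(\mu/F),\qquad F=F(\mu).$$

All negative powers of $F$ cancel. Hence $\Theta$ is a polynomial functional of degree at most $k$, and it does not depend on $P$. The estimator is $\widehat f=U_n\Theta$.

Put $\ell_0(\mu)=\int w_0\,\mathrm d\mu-f(0)$ and $\ell_T(\mu)=\int w_T\,\mathrm d\mu-f(0)$, and define $\mathcal E$ by

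$$\Theta-f(0)=p(F)\,\ell_0+\sum_{T\in\mathcal T_P}\Big[\big(1-p(F)\big)\pi_T(\mu/F)\Big]\ell_T+\mathcal E .$$

The brackets and $\mathcal E$ are polynomial functionals of degree at most $k$. By (9) and Proposition 7(a,b), on $\mathcal U$ the brackets are bounded and $\mathcal E=O(h^\beta)$.

Apply Lemma 5 to each term, with $\ell=1$ for $\mathcal E$. Lemma 4 and Proposition 7(c) then yield

$$\mathbb E\big[|\widehat f-f(0)|^2\big]^{1/2}\lesssim k^L\kappa^k\psi_n(\alpha)+h^\beta .$$

Since $h^\beta=\psi_n(\beta)$, the theorem follows. ∎

## Appendix B. Proof of Theorem 2

We use the extremal property of Chebyshev polynomials [Rivlin, 1990]: a real polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $|\mathsf T_k|$ on the rest of the real line. With (1), it gives

$$|p(0)|\le\kappa(a',b')^{-k}\sup_{[a',b']}|p|\qquad(\deg p\le k,\ \ 0<a'<b').\tag{10}$$

By duality, (10) also holds for polynomials with values in a real Hilbert space.

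### B.1 Two hypersurfaces with the same distances to the origin

We work in $\mathbb R^{d+1}\subset\mathbb R^D$. Let $\bar f=(a+b)/2$, and choose $R$ so that the $d$-sphere of radius $R$ has volume $1/\bar f$. Fix a unit vector $\mathbf e$. For $\omega\in\mathbb S^d$, write $s=|\mathbf e-\omega|$. The reference sphere is

$$M_0=\{R(\mathbf e-\omega):\omega\in\mathbb S^d\}.$$

Let $\sigma\in(0,1/5)$ be a small constant, fixed in B.2. In this appendix $h$ is a free parameter, small in terms of $\sigma$, and $\delta=h^\alpha$. Choose a smooth $\chi:\mathbb S^d\to[0,1]$ such that:

- $\chi=0$ on $\{s\le h\}\cup\{s\ge2\sigma\}$, and $\chi=1$ on $\{2h\le s\le\sigma\}$;
- $|\nabla^j\chi|\lesssim h^{-j}$ for each $j$, and $\chi$ does not depend on $h$ on $\{s\ge\sigma\}$.

Define

$$x_\pm(\omega)=R(\mathbf e-\omega)\pm\delta\chi(\omega)(\mathbf e+\omega).$$

These maps are bounded in $C^\alpha$, and they are uniformly bi-Lipschitz because $\delta/h$ is small. They send $\mathbf e$ to $0$. Since $\mathbf e-\omega$ is orthogonal to $\mathbf e+\omega$,

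$$|x_+(\omega)|=|x_-(\omega)|\qquad\text{for every }\omega.\tag{11}$$

The induced metrics are

$$g_\pm=(R\mp\delta\chi)^2|\mathrm d\omega|^2\mp2\delta(R\mp\delta\chi)\,\mathrm d\chi\,\langle\mathbf e,\mathrm d\omega\rangle+\delta^2|\mathbf e+\omega|^2\,\mathrm d\chi^2 .$$

The smooth form $\langle\mathbf e,\mathrm d\omega\rangle$ vanishes at $\mathbf e$, and $\delta\le h^2$. Therefore, on $\{s<\sigma\}$,

$$\big|\nabla^j\big(g_\pm-(R\mp\delta)^2|\mathrm d\omega|^2\big)\big|\lesssim h^{\alpha-j}\,\mathbf 1_{s\le2h}\qquad(j\ge0).\tag{12}$$

Let $J_\pm$ be the Jacobians of $x_\pm$. Put $\Lambda_-=1$ and

$$\Lambda_+=\begin{cases}\Lambda_*:=\big(\frac{R+\delta}{R-\delta}\big)^d&\text{on }\{s\le\sigma\},\\[2pt] J_-/J_+&\text{on }\{s\ge2h\}.\end{cases}$$

The two formulas agree where both apply. The function $\Lambda_+$ equals $1$ on $\{s\ge2\sigma\}$ and is $1+O(\delta)$ in every $C^j$. By (12),

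$$\Lambda_*-1\asymp\delta,\qquad|\Lambda_+J_+-\Lambda_-J_-|\lesssim\delta\,\mathbf 1_{s\le2h}.\tag{13}$$

### B.2 The hypotheses

An estimator of order two or more could learn a global rotation from distant points. We therefore rotate only a neighbourhood of the origin.

Fix a smooth function $\varphi$ equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. For $O\in SO(d+1)$, choose a skew-symmetric logarithm of norm at most $\pi$, and set

$$\Psi_O(x)=\exp\Big(\varphi\Big(\frac{|x|}{R\sigma}\Big)\log O\Big)\,x,\qquad M_{O,\pm}=\Psi_O\big(x_\pm(\mathbb S^d)\big).$$

The map $\Psi_O$ preserves $|x|$, and its inverse has the same form. It is bi-Lipschitz uniformly in $O$ and $\sigma$. For fixed $\sigma$, its derivatives of each order are bounded uniformly in $O$.

The parametrization $\Psi_O\circ x_\pm$ equals $Ox_\pm$ on $\{s\le2\sigma\}$. It does not depend on the sign on $\{s\ge2\sigma\}$, and it coincides with that of $M_0$ on $\{s\ge4\sigma\}$. We use it to regard functions of $\omega$ as functions on $M_{O,\pm}$.

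Let $\zeta_1:\mathbb S^d\to[0,1]$ be smooth, equal to $1$ on $\{s\le4\sigma\}$ and to $0$ on $\{s\ge5\sigma\}$. Let $\zeta_2\ge0$ be a fixed smooth function supported in $\{s>1\}$, with $\int\zeta_2\,\mathrm d\mu_{M_0}=1$. Define

$$Q=\big(\bar f(1-\zeta_1)+c\,\zeta_2\big)\mu_{M_0},\qquad\nu_{O,\pm}=\big(\zeta_1\Lambda_\pm-c_{O,\pm}\,\zeta_2\big)\mu_{M_{O,\pm}},$$

where $c$ and $c_{O,\pm}$ are chosen so that $Q$ has mass one and $\nu_{O,\pm}$ has mass zero. The measure $Q$ is carried by the part common to all the manifolds. Our hypotheses are

$$P^\lambda_{O,\pm}=Q+\lambda\,\nu_{O,\pm}.$$

For $h$ small, $c$ and $c_{O,\pm}$ lie in $[0,C\sigma^d]$, with $C$ independent of $\sigma$. We fix $\sigma$ so small that, for all $\lambda\in[0,b]$, the density of $P^\lambda_{O,\pm}$ is within $(b-a)/4$ of $\bar f$ on $\{s\ge1\}$.

**Lemma 8.** *Suppose that $\rho,\tau$ are small enough and that $A,B$ are large enough. There are constants $h_0,C_0$ such that $P^\lambda_{O,\pm}\in\Sigma^d_{\alpha,\beta}$ whenever $h\le h_0$, $\lambda>0$ and*

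$$a(1+C_0\delta)\le\lambda\le b(1-C_0\delta).$$

*Its density is at least $\lambda/4$ everywhere and equals $\lambda\Lambda_\pm(\mathbf e)$ at the origin.*

*Proof.* On $\{s\le1\}$ the density is a convex combination of $\bar f$ and $\lambda\Lambda_\pm$. Together with the choice of $\sigma$, this gives the stated values and bounds.

The parametrizations are uniformly bi-Lipschitz and bounded in $C^2$. Hence, for $x,x'\in M=M_{O,\pm}$,

$$\operatorname{dist}(x'-x,T_xM)\le C|x'-x|^2 .$$

This inequality implies that the reach is at least $1/(2C)$ [Federer, 1959, Theorem 4.18].

It remains to bound the Hölder coefficients. First consider a geodesic ball of radius $\rho$ that avoids the cap $\{s\le2h\}$. It is also a geodesic ball of the manifold obtained by setting $\chi=1$ on the cap. That manifold and the density are bounded in every $C^j$, uniformly in $h$, $O$ and $\lambda$. Both Hölder bounds follow in this case.

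For $\rho$ small, every other ball lies in $\{s<\sigma/2\}$, where the density is constant. The parametrization is bounded in $C^\alpha$, so it suffices to bound the exponential map of $g_\pm$ in $C^\alpha$. We do this in a fixed chart of $\{s<\sigma\}$.

Let $Y=(\gamma,\dot\gamma)$ be the geodesic with a fixed starting point and initial velocity $v$, for $t\in[0,1]$. Write its equation as

$$\dot Y=\mathcal F(Y)+\mathcal D(Y),$$

where $\mathcal F$ is the geodesic field of the round metric in (12). The perturbation $\mathcal D$ is quadratic in $\dot\gamma$ and vanishes unless $\gamma$ is in the cap.

The Christoffel symbols are bounded and $\rho$ is small, so $|\dot\gamma-v|\le|v|/2$. The time spent in the cap is therefore $O(1\wedge h/|v|)$. By (12),

$$\int_0^1|\nabla^j\mathcal D|(Y)\,\mathrm dt\lesssim h^{\alpha-1-j}\,(|v|+h)^2\Big(1\wedge\frac h{|v|}\Big)\lesssim h^{\alpha-j}.$$

Let $m=\lceil\alpha\rceil-1$. Differentiating the equation in $v$ and using Grönwall's lemma, we get successively

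$$|\partial_v^jY|\lesssim1\quad(j\le m),\qquad|\partial_v^{m+1}Y|\lesssim h^{\alpha-m-1}.$$

The chain rule then gives $\int_0^1|\partial_v^j[\mathcal D(Y)]|\,\mathrm dt\lesssim h^{\alpha-j}$ for $0\le j\le m+1$.

Let $\widetilde Y$ solve the unperturbed equation with the same initial data. For $j\le m+1$, the preceding bounds imply

$$\big|\partial_v^j[\mathcal F(Y)-\mathcal F(\widetilde Y)]\big|\lesssim\sum_{i\le j}|\partial_v^i(Y-\widetilde Y)| .$$

Induction on $j$ and Grönwall's lemma yield $|\partial_v^j(Y-\widetilde Y)|\lesssim h^{\alpha-j}$ for $j\le m+1$. Thus the increment of $\partial_v^m(Y-\widetilde Y)$ between $v$ and $v'$ is at most a constant times

$$h^{\alpha-m}\wedge h^{\alpha-m-1}|v-v'|\le|v-v'|^{\alpha-m}.$$

Since $\widetilde Y$ is uniformly smooth, the proof is complete. ∎

### B.3 Extrapolation to zero density

Let $\widehat f$ have order at most $k$ and maximal risk $\varepsilon$. Averaging over permutations of the sample does not increase the risk. We may therefore assume that $\widehat f$ is a U-statistic with a bounded symmetric kernel $\Phi$ of $k$ variables.

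For a probability measure $P$, put

$$K_P(x)=k\Big(\int\Phi(x,\cdot)\,\mathrm dP^{\otimes(k-1)}-\int\Phi\,\mathrm dP^{\otimes k}\Big).$$

The first-order term of Hoeffding's decomposition is $n^{-1}\sum_iK_P(X_i)$. Hence $\|K_P\|_{L^2(P)}\le\varepsilon\sqrt n$ for every $P$ in the model.

Let $[a',b']$, with $0<a'<b'$, be an interval of values of $\lambda$ allowed by Lemma 8, and put $\kappa'=\kappa(a',b')$.

*The variance.* The map $\lambda\mapsto K_{P^\lambda_{O,\pm}}$ is a polynomial of degree at most $k$. Its value at $0$ is $K_Q$, which depends neither on $O$ nor on the sign. The densities are at least $a'/4$, so (10) gives

$$\|K_Q\|_{L^2(\mu_{M_{O,\pm}})}\le2\,\kappa'^{-k}\,\varepsilon\sqrt{n/a'}\qquad\text{for every }O.\tag{14}$$

*The bias.* The difference between the biases under the two signs is

$$\Delta_O(\lambda)=\int\Phi\,\mathrm d(P^\lambda_{O,+})^{\otimes k}-\int\Phi\,\mathrm d(P^\lambda_{O,-})^{\otimes k}-\lambda(\Lambda_*-1).$$

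This polynomial vanishes at $0$ and is bounded by $2\varepsilon$ on $[a',b']$. Applying (10) to $\Delta_O(\lambda)/\lambda$, and using that $\nu_{O,\pm}$ has mass zero, we get

$$\Big|\int K_Q\,\mathrm d(\nu_{O,+}-\nu_{O,-})-(\Lambda_*-1)\Big|\le2\,\kappa'^{-k}\,\varepsilon/a'.\tag{15}$$

*The average over rotations.* The integral in (15) equals

$$\int_{s\le2\sigma}\big[K_Q(Ox_+)\Lambda_+J_+-K_Q(Ox_-)\Lambda_-J_-\big]\,\mathrm d\omega-(c_{O,+}-c_{O,-})\int K_Q\,\zeta_2\,\mathrm d\mu_{M_0}.$$

By (13), $c_{O,+}-c_{O,-}=\int(\Lambda_+J_+-\Lambda_-J_-)\,\mathrm d\omega$ has absolute value at most a constant times $\delta h^d$.

Draw $O$ from the Haar measure. By (11), $Ox_+(\omega)$ and $Ox_-(\omega)$ have the same law for every $\omega$. The mean of the first integral is therefore

$$\mathbb E_O\int_{s\le2h}K_Q(Ox_-)\,(\Lambda_+J_+-\Lambda_-J_-)\,\mathrm d\omega .$$

By (13) and the Cauchy–Schwarz inequality,

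$$\Big|\mathbb E_O\int K_Q\,\mathrm d(\nu_{O,+}-\nu_{O,-})\Big|\lesssim\delta h^{d/2}\sup_O\|K_Q\|_{L^2(\mu_{M_{O,-}})}.$$

Combining this with (14), (15) and $\Lambda_*-1\asymp h^\alpha$, we obtain

$$h^\alpha\lesssim\kappa'^{-k}\,\varepsilon\,\Big(\frac1{a'}+\sqrt{\frac{nh^{2\alpha+d}}{a'}}\Big),\tag{16}$$

with a constant that does not depend on $h$, $a'$ or $b'$.

### B.4 End of the proof

The bound $\mathcal R_{n,k}\gtrsim\psi_n(\beta)$ is the classical one, and it holds for all estimators. On $M_0$, compare the density $\bar f$ with $\bar f+t^\beta\xi_t$, where $t=n^{-1/(2\beta+d)}$ and $\xi_t$ is a smooth bump of width $t$ with mean zero and $\xi_t(0)=1$. Both laws are in the model, and their $\chi^2$ divergence is $O(1/n)$. Le Cam's two-point lemma gives the bound.

*The case $a>0$.* Take $h=n^{-1/(2\alpha+d)}$, so that $\delta=\psi_n(\alpha)$, and take

$$[a',b']=[a(1+C_0\delta),\,b(1-C_0\delta)].$$

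Then $\kappa'=\kappa(1+O(\delta))$. If $k\le1/\delta$, we have $\kappa'^k\asymp\kappa^k$, and (16) gives $\varepsilon\gtrsim\kappa^k\psi_n(\alpha)$. If $k>1/\delta$, this quantity is smaller than $\psi_n(\beta)$ for large $n$.

*The case $a=0$.* Take $[a',b']=[b/(8k^2),\,b/2]$. Then

$$\kappa'^{-k}=\Big(\frac{2k+1}{2k-1}\Big)^k\le3 .$$

If $k\le c_1\sqrt n$, with $c_1$ a small constant, we may take $h=(k^2/n)^{1/(2\alpha+d)}$. Inequality (16) becomes $h^\alpha\lesssim k^2\varepsilon$, that is,

$$\varepsilon\gtrsim k^{-\frac{2(\alpha+d)}{2\alpha+d}}\,\psi_n(\alpha).$$

If $k>c_1\sqrt n$, the right side is $O(1/n)$ and is again dominated by $\psi_n(\beta)$. ∎
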